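# Kernel Spectral Clustering in Hilbert Space: Giulini's Conjecture and the Threshold for Perfect Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giulini proposed to cluster data in a Hilbert space by iterating the normalized Gaussian kernel $m$ times. She conjectured that, as the scale parameter $\beta$ grows, $m=e^{\beta T^2}$ iterations recover the components of the support at resolution $T$. We prove this for every probability distribution, except at critical values of $T$, where it can fail. We then show that in infinite dimension the algorithm also separates classes that have the same support. For Gaussian mixtures with a common covariance, we determine the logarithm of the number of iterations at which classes merge. This gives a sharp threshold for perfect clustering, which is strictly more demanding than mutual singularity. For instance, the laws of Brownian motion $B_t$ and of $B_t+\alpha\sqrt t$ are singular for all $\alpha>0$. The algorithm separates them if $\alpha>4\sqrt2$, and no number of iterations does so if $\alpha<4\sqrt2$. We give corresponding results for the empirical algorithm.

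## 1 Introduction

Spectral clustering replaces data points by a representation computed from a normalized affinity matrix, in which groups should be easy to read. Ng, Jordan and Weiss [18] use the leading eigenvectors of this matrix, so the number of groups has to be supplied. Giulini [14], working in a Hilbert space, uses a large power of the matrix instead and normalizes the resulting vectors. She observed that classes then collapse onto orthogonal unit vectors, so that their number can be read from the output. Guided by the theory of finite Markov chains with rare transitions [5], she stated this clustering effect as a conjecture about the components of the support.

We first prove the conjecture. The proof is short and needs no compactness. However, the conjecture says little about functional data, for which the Hilbert space setting is meant. If each class is a mean curve observed in nondegenerate Gaussian noise, all classes have the whole space as their support. They can still be mutually singular, and hence distinguishable without error. This is the perfect classification phenomenon of Delaigle and Hall [10], explained in terms of singularity in [3]. Procedures designed to exploit it without labels appear in [9, 11].

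Our main result says when kernel spectral clustering, which uses only pairwise distances, achieves the same. For two classes with covariance $\Sigma$ and means differing by $v$, the relevant quantity is
$$S_\beta(v)=\beta\langle v,(I+4\beta\Sigma)^{-1}v\rangle .$$
The classes are singular exactly when $S_\beta(v)\to\infty$. We show that the algorithm separates them when $S_\beta(v)/\log\beta$ has a limit larger than one, and cannot when the limit is smaller than one. With several classes, it performs single linkage on the dissimilarities $S_\beta$, cut at height $\log m$. The case of limit one and the case of unequal covariances are left open.

Earlier analyses concern other regimes. Consistency for a fixed kernel is proved in [16]. The closest results are those of Schiebinger, Wainwright and Yu [19] and García Trillos, Hoffmann and Hosseini [13]. They give sufficient conditions for the components of a mixture to be embedded in nearly orthogonal cones, by comparing the coupling between components with the connectivity within them. The same comparison underlies our sufficient condition, and the diffusion-time windows of Maggioni and Murphy [17]. Spectral methods for Gaussian mixtures and their generalizations are studied in [6, 7, 15, 20]. To our knowledge, no threshold with matching upper and lower bounds was known for a fixed infinite-dimensional mixture.

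Several ideas in the proofs are borrowed. We use paths to prove Poincaré inequalities, as in [12]. We use Nash's argument with a weight, as in [1], together with the log-convexity argument of [8]. The sharp constant comes from discarding atypical likelihood ratios at every scale, as is done for Gaussian multiplicative chaos [2].

Section 2 contains the results on the ideal algorithm and Section 3 those on its empirical version. Section 4 treats Brownian noise, and Section 5 contains the proofs.

## 2 The Ideal Algorithm

Let $\mathrm P$ be a Borel probability distribution on a separable Hilbert space $\mathcal X$. For $\beta\ge1$ put
$$K(x,y)=e^{-\beta\|x-y\|^2},\qquad \mu(x)=\int K(x,z)\,d\mathrm P(z),\qquad \bar\mu=\int\mu\,d\mathrm P\le 1 .$$

### 2.1 The Algorithm

The operator $\mathbf Mf(x)=\mu(x)^{-1}\int K(x,z)f(z)\,d\mathrm P(z)$ defines a Markov chain $(Z_t)$, reversible for the probability $\mathrm Q=\mu\mathrm P/\bar\mu$. Its transition densities with respect to $\mathrm Q$ are
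$$p_1(x,y)=\frac{\bar\mu K(x,y)}{\mu(x)\mu(y)},\qquad p_{m+1}(x,y)=\int p_m(x,z)p_1(z,y)\,d\mathrm Q(z).$$
By [14, Proposition 1], the algorithm clusters points according to the kernel
$$K_m(x,y)=\frac{p_{2m}(x,y)}{\sqrt{p_{2m}(x,x)\,p_{2m}(y,y)}},$$
which is the cosine of the angle between $p_m(x,\cdot)$ and $p_m(y,\cdot)$ in $L^2_{\mathrm Q}$. Limits below are taken along sequences $(\beta,m)$ with $\beta\to\infty$.

### 2.2 The Clustering Effect at Exponential Times

For $x,y\in\operatorname{supp}\mathrm P$, let $d(x,y)$ be the infimum of $\max_k\|x_{k+1}-x_k\|$ over finite chains from $x$ to $y$ in $\operatorname{supp}\mathrm P$. Thus $d(x,y)<T$ means that $x$ and $y$ are connected in the graph joining points of the support at distance less than $T$. The conjecture of [14, Section 2.2] is formula (1).

**Theorem 1.** *Let $T>0$ and $m=\lceil e^{\beta T^2}\rceil$. For all $x,y\in\operatorname{supp}\mathrm P$ with $d(x,y)\ne T$,*
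$$K_m(x,y)\longrightarrow \mathbb 1\big(d(x,y)<T\big).\tag{1}$$

The proof is in Section 5.1.

**Remark 2.** The exception is necessary. If $\mathrm P$ is uniform on two points at distance $T$, the second eigenvalue of $\mathbf M$ is $\rho=(1-e^{-\beta T^2})/(1+e^{-\beta T^2})$. Then $K_m(x,y)=(1-\rho^{2m})/(1+\rho^{2m})\to\tanh2$.

### 2.3 The Clustering Effect for Gaussian Mixtures

Let now $\mathcal X$ be infinite-dimensional and
$$\mathrm P=\sum_{i=1}^c\pi_i\mathrm P_i,\qquad \mathrm P_i=\mathcal N(a_i,\Sigma),\tag{2}$$
where $c\ge2$, $\pi_i>0$, and $\Sigma$ is injective and of trace class. The support is $\mathcal X$, so Theorem 1 sees a single cluster. Write $S_{ij}(\beta)=S_\beta(a_i-a_j)$, and assume throughout that the limits
$$\kappa_{ij}=\lim_{\beta\to\infty}\frac{S_{ij}(\beta)}{\log\beta}\in[0,\infty]$$
exist. Since $S_{ij}(\beta)$ increases to $\frac14\|\Sigma^{-1/2}(a_i-a_j)\|^2$, the Cameron–Martin theorem [4] shows that $\mathrm P_i\perp\mathrm P_j$ exactly when $S_{ij}(\beta)\to\infty$.

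**Theorem 3.** *Let $X\sim\mathrm P_i$ and $Y\sim\mathrm P_j$ be independent.*

*(i) Suppose that $m/\beta\to\infty$, and that for every pair of labels the limit $r_{jj'}=\lim S_{jj'}(\beta)/\log m$ exists in $[0,\infty]\setminus\{1\}$. Let $\mathcal C$ be the set of connected components of the graph on $\{1,\dots,c\}$ with edges $\{r_{jj'}<1\}$. Then, in probability,*
$$K_m(X,Y)\longrightarrow\sum_{I\in\mathcal C}\mathbb 1\big(\{i,j\}\subset I\big).$$

*(ii) If $m/\beta$ is bounded, then $K_m(X,Y)$ does not tend to one in probability, even when $i=j$. If $m/\beta\to0$, then $K_m(x,y)\to0$ for all $x\neq y$.*

In particular, for $m=\lceil\beta^{T^2}\rceil$ with $T>1$ different from all the $\sqrt{\kappa_{ij}}$, the analogue of (1) holds for the distance $\sqrt{\kappa_{ij}}$ between classes. The proof is in Section 5.6.

### 2.4 Choice of the Number of Iterations

We say that a sequence $(\beta,m)$ *clusters perfectly* if $K_m(X,Y)\to\mathbb 1(i=j)$ in probability for all $i,j$. Let $0=\gamma_1\le\gamma_2\le\cdots$ be the eigenvalues of $I-\mathbf M$, and let $\kappa=\min_{i\ne j}\kappa_{ij}$.

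**Theorem 4.** *(i) If $\kappa>1$, the choice $m=\lceil\beta\log\beta\rceil$ clusters perfectly, and $\gamma_{c+1}/\gamma_c\to\infty$.*

*(ii) If $\kappa<1$, no sequence $(\beta,m)$ clusters perfectly, and $\gamma_{c+1}/\gamma_c$ stays bounded.*

The choice in (i) uses no knowledge of $c$, $\Sigma$ or the means. The proof is in Section 5.7.

The threshold arises as follows. At equilibrium the chain changes class with probability of order $e^{-S_{ij}(\beta)}$ per step, while it needs about $\beta$ steps to relax within a class. Two things remain to be shown. First, changes of class could almost all be undone at once, and Lemma 10 rules this out. Second, data points follow $\mathrm P$, which is far from $\mathrm Q$ in infinite dimension. Lemmas 9 and 11 control the chain from such starting points.

## 3 The Empirical Algorithm

Let $X_1,\dots,X_n$ be i.i.d. with law $\mathrm P$, and let $\mathrm P_n$ be their empirical distribution.

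### 3.1 Implementation of the Algorithm

The empirical kernel $H_m$ of [14] is the kernel $K_m$ built from $\mathrm P_n$. Groups are extracted greedily: draw a remaining point uniformly, remove all remaining points whose kernel value with it is at least a fixed threshold in $(0,1)$, and repeat. We let $\beta$ and $m$ depend on $n$.

### 3.2 Convergence Results

For compact supports, no relation between $\beta$ and $n$ is needed.

**Theorem 5.** *Suppose that $\operatorname{supp}\mathrm P$ is compact and that $T>0$ is not a value of $d$. Let $\beta\to\infty$ at any rate and $m=\lceil e^{\beta T^2}\rceil$. Almost surely,*
$$\sup_{x,y\in\operatorname{supp}\mathrm P}\big|H_m(x,y)-\mathbb 1(d(x,y)<T)\big|\to0 .$$
*Hence the greedy procedure eventually finds the right number of clusters and misclassifies no point.*

**Theorem 6.** *Let $\mathrm P$ be the mixture (2), and suppose that $\beta\to\infty$ and $\beta^2+\log m=o(\log n)$. Then $H_m(X_1,X_2)-K_m(X_1,X_2)\to0$ in probability. Under the assumptions of Theorem 3(i), the first $|\mathcal C|$ greedy groups coincide with the classes defined by $\mathcal C$, up to $o_{\mathbb P}(n)$ points.*

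In this range the threshold of Theorem 4 therefore also holds for $H_m$. For example, if $\kappa>1$, the choice $\beta=(\log n)^{1/3}$, $m=\lceil\beta\log\beta\rceil$ produces $c$ groups of macroscopic size and a vanishing proportion of errors. The proofs are in Sections 5.1 and 5.8.

## 4 An Example

Take $\mathcal X=L^2[0,1]$ and two classes: Brownian motion $B_t$, and $B_t+v(t)$ with $v(t)=\alpha t^b$, $\alpha>0$, $0<b\le1/2$. The covariance has eigenfunctions $\sqrt2\sin(\omega_kt)$ and eigenvalues $\lambda_k=\omega_k^{-2}$, where $\omega_k=(k-\frac12)\pi$. Integration by parts gives
$$\frac{v_k}{\sqrt{\lambda_k}}=\sqrt2\int_0^1v'(t)\cos(\omega_kt)\,dt\sim\sqrt2\,\alpha\,\Gamma(1+b)\cos(\pi b/2)\,\omega_k^{-b}.$$
For $b=1/2$ we get $v_k^2/\lambda_k\sim\alpha^2/(4k)$, so
$$S_\beta(v)=\frac14\sum_k\frac{v_k^2}{\lambda_k}\,\frac{4\beta\lambda_k}{1+4\beta\lambda_k}\sim\frac{\alpha^2}{32}\log\beta .$$
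The two laws are always singular, and the threshold is $\alpha=4\sqrt2$. Above it, the classes appear once $m\gg\beta$ and merge at $m=\beta^{\alpha^2/32+o(1)}$.

For $b<1/2$ we get $S_\beta(v)\asymp\beta^{1/2-b}$. Perfect clustering is then possible for every $\alpha$, and the classes merge after a stretched exponential number of iterations.

## 5 Proofs

We write $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle_{\mathrm Q}$ for the norm and inner product of $L^2_{\mathrm Q}$. Let $\phi:\mathcal X\to\mathcal H$ be the feature map of $K$. For bounded $f$,
$$\Big\|\int f\phi\,d\mathrm P\Big\|_{\mathcal H}^2=\iint K(x,y)f(x)f(y)\,d\mathrm P\,d\mathrm P\le\int f^2\mu\,d\mathrm P .$$
Hence $0\le\mathbf M\le I$. By duality, the Gram operator $\mathcal G=\int\mu^{-1}\phi\otimes\phi\,d\mathrm P$ is well defined in the weak sense and $0\le\mathcal G\le I$. By induction,
$$p_m(x,y)=\frac{\bar\mu}{\mu(x)\mu(y)}\langle\phi(x),\mathcal G^{m-1}\phi(y)\rangle_{\mathcal H}.\tag{3}$$
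So the kernels $p_m$ are positive semi-definite and decrease with $m$ as quadratic forms. Also $1\le\|p_m(x,\cdot)\|_2\le1/\mu(x)$, the lower bound holding because $p_m(x,\cdot)$ is a probability density. The Dirichlet form
$$\mathcal E(f)=\langle f,(I-\mathbf M)f\rangle_{\mathrm Q}=\frac1{2\bar\mu}\iint K(x,y)(f(x)-f(y))^2\,d\mathrm P\,d\mathrm P$$
satisfies, by the spectral theorem,
$$\mathcal E(\mathbf M^tg)\le\|g\|_2^2/(2t+1).\tag{4}$$

### 5.1 Proof of Theorems 1 and 5

**Lemma 7.** *Let $\mathrm P$ be arbitrary and $r,b,D>0$.*

*(a) If $x=x_0,\dots,x_N=y$ satisfy $\|x_{k+1}-x_k\|\le D$ and $\mathrm P(B(x_k,r))\ge b$ for all $k$, then*
$$1-K_m(x,y)\le (N+2)^2b^{-4}e^{\beta(D+2r)^2}/m .$$

*(b) Let $A\ni x$ and $A'\ni y$ be Borel sets at distance at least $D\ge r$, with $\mathrm P(A\cup A')=1$. If $B(x,r)$ and $B(y,r)$ have mass at least $b$, then*
$$K_m(x,y)\le2b^{-4}e^{8\beta rD}\big(me^{-\beta D^2}+e^{-\beta D^2/2}\big).$$

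*Proof.* (a) Let $f_k$ be the $\mathrm P$-average of $f$ on $B(x_k,r)$. By Jensen's inequality,
$$(f_k-f_{k+1})^2\le2b^{-2}e^{\beta(D+2r)^2}\mathcal E(f).$$
We have $\mu(x)\ge be^{-\beta r^2}$, and $K(x,z)^2\le e^{2\beta r^2}K(z,z')$ for $z'\in B(x,r)$. Write $\mathbf Mf(x)-f_0$ as an average of $f(z)-f(z')$. Cauchy–Schwarz then gives $(\mathbf Mf(x)-f_0)^2\le2b^{-4}e^{4\beta r^2}\mathcal E(f)$, and likewise at $y$. Thus
$$(\mathbf Mf(x)-\mathbf Mf(y))^2\le2(N+2)^2b^{-4}e^{\beta(D+2r)^2}\mathcal E(f).$$
Take $f=\mathbf M^{m-1}g$ with $\|g\|_2=1$ and use (4). The supremum of the left side over $g$ is $\|p_m(x,\cdot)-p_m(y,\cdot)\|_2^2$. This is at least $2(1-K_m(x,y))$, because both vectors have norm at least one.

(b) Split $p_1(x,\cdot)=g_x+g_x'$ according to whether $\|z-x\|<D$ or not. From $\mu(z)\ge be^{-\beta(\|z-x\|+r)^2}$ we get, almost everywhere,
$$g_x\le\bar\mu b^{-2}e^{4\beta rD}\mathbb 1_A,\qquad \|g_x'\|_2^2\le b^{-3}e^{5\beta rD-\beta D^2},\qquad\|p_1(x,\cdot)\|_2\le b^{-1}e^{\beta rD}.$$
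The same holds for $y$ and $A'$. A union bound for the stationary chain gives $\langle\mathbb 1_A,\mathbf M^t\mathbb 1_{A'}\rangle_{\mathrm Q}\le te^{-\beta D^2}/\bar\mu$. The claim follows by expanding
$$K_m(x,y)\le p_{2m}(x,y)=\langle g_x+g_x',\mathbf M^{2m-2}(g_y+g_y')\rangle_{\mathrm Q}.\qquad\blacksquare$$

If $d(x,y)<T$, apply (a) with $D+2r<T$. If $d(x,y)>T$, apply (b) with $D=d(x,y)$, with $A=\{z\in\operatorname{supp}\mathrm P:d(x,z)<D\}$, with $A'$ the rest of the support, and with $r$ small. This proves Theorem 1.

For Theorem 5, note that $d$ is continuous, so by compactness it omits an interval $[T_0,T_1]$ with $T_0<T<T_1$. Fix a small $r$ and a finite $r/2$-net of the support. By the law of large numbers there is $b>0$ such that, almost surely, $\mathrm P_n(B(x,r))\ge b$ for all large $n$ and all $x\in\operatorname{supp}\mathrm P$. Points with $d(x,y)<T$ are joined through the net by chains of bounded length with steps at most $T_0+r$. Apply Lemma 7 to $\mathrm P_n$, with $D=T_0+r$ in (a) and $D=T_1$ in (b). Both bounds tend to zero uniformly. $\blacksquare$

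### 5.2 Gaussian Computations

From now on $\mathrm P$ is the mixture (2), and $C$ denotes constants that depend only on $\mathrm P$ unless stated otherwise. We attach to each point its class label, so that the chain $(Z_t,\sigma_t)$ lives on $\mathcal X\times\{1,\dots,c\}$. The kernel ignores labels, so this changes neither $p_m$, nor $K_m$, nor the nonzero spectrum of $\mathbf M$.

Coordinates, indexed by $k$, refer to an eigenbasis of $\Sigma$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots>0$. Put
$$\Theta=2\beta\Sigma(I+2\beta\Sigma)^{-1},\qquad\Sigma_*=\Sigma(I+\Theta)^{-1},\qquad |g|=\|\Sigma^{-1/2}g\|,$$
and let $\theta_k,\lambda_k^*$ be the eigenvalues of $\Theta,\Sigma_*$. The next three facts follow by completing squares in each coordinate.

*Dynamics.* Once the label $\sigma_{t+1}$ is drawn,
$$Z_{t+1}=\Theta Z_t+(I-\Theta)a_{\sigma_{t+1}}+\xi_{t+1},\tag{5}$$
where $\xi_{t+1}\sim\mathcal N(0,\Sigma(I-\Theta))$ is independent of that label and of the past. Hence
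$$Z_t=\Theta^tZ_0+D_t+G_t,\qquad|D_{t,k}|\le(1-\theta_k^t)\max_{1\le u\le t}|a_{\sigma_u,k}|,\tag{6}$$
where $G_t\sim\mathcal N(0,\Sigma_*(I-\Theta^{2t}))$ is independent of $Z_0$.

*Equilibrium.* We have $\iint K\,d\mathrm P_i\,d\mathrm P_j=\det(I+4\beta\Sigma)^{-1/2}e^{-S_{ij}(\beta)}$. So the stationary probability $w_{ij}$ of $(\sigma_0,\sigma_1)=(i,j)$ satisfies
$$\pi_i\pi_je^{-S_{ij}(\beta)}\le w_{ij}\le c\,e^{-S_{ij}(\beta)}.\tag{7}$$
Given these labels, $(Z_0,Z_1)$ has the law of
$$(a_i+h^{ij}_\beta+\zeta,\ a_j-h^{ij}_\beta+\zeta'),\qquad h_s^{ij}=2s\Sigma(I+4s\Sigma)^{-1}(a_j-a_i).\tag{8}$$
Here $(\zeta,\zeta')$ is the centered Gaussian pair with law proportional to $K\cdot\mathcal N(0,\Sigma)^{\otimes2}$. Its marginals are $\mathcal N(0,\Sigma_*)$, and its Cameron–Martin norm is
$$\|(g,g')\|_{\rm CM}^2=|g|^2+|g'|^2+2\beta\|g-g'\|^2 .$$

*A single class.* Let $\mathbf M_i,\mathrm Q_i,\mathcal E_i,p^i_l,\mu_i$ be the objects built from $\mathrm P_i$. Then $\mathrm Q_i=\mathcal N(a_i,\Sigma_*)$, and $\mathbf M_i$ is a Mehler operator with spectral gap $1-\theta_1\ge1/(C\beta)$. Mehler's formula gives
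$$p^i_l(z,z)=\prod_k(1-\theta_k^{2l})^{-1/2}\exp\Big(\frac{\theta_k^l}{1+\theta_k^l}\,\frac{(z_k-a_{i,k})^2}{\lambda_k^*}\Big).\tag{9}$$
Moreover
$$\operatorname{Tr}\mathbf M=\int\frac{d\mathrm P}{\mu}\le\sum_i\int\frac{d\mathrm P_i}{\mu_i}=c\det(I+2\beta\Sigma)\le e^{C\beta}.\tag{10}$$

For $f\in L^2_{\mathrm Q}$ write $f_i=f(\cdot,i)$ and $\bar f_i=\int f_i\,d\mathrm Q_i$. Keeping only pairs with equal labels in (8), we get
$$w_{ii}\,\mathrm Q_i\otimes\delta_i\le\mathrm Q,\qquad\sum_iw_{ii}\mathcal E_i(f_i)\le\mathcal E(f).\tag{11}$$

**Lemma 8.** *For $f\ne0$, $\rho=\langle f,\mathbf Mf\rangle_{\mathrm Q}/\|f\|_2^2$ and every integer $l\ge1$,*
$$\|f\|_2^2\le C\beta\,\mathcal E(f)+c\sum_i\bar f_i^{\,2},\tag{12}$$
$$\rho^{cl}\|f\|_2^2\le c\sum_iw_{ii}\langle f_i,\mathbf M_i^lf_i\rangle_{\mathrm Q_i}.\tag{13}$$

*Proof.* Let $g_l$ be the sum in (13), for $l\ge0$. Splitting $f$ according to the label and using $\mathbf M\ge0$ gives $\langle f,\mathbf Mf\rangle_{\mathrm Q}\le cg_1$. So $\|f\|_2^2\le\mathcal E(f)+cg_0$, and (12) follows from (11) and the spectral gap of $\mathbf M_i$.

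For (13), assume $\rho>0$. We have $g_1\ge\rho\|f\|_2^2/c$, and $g_0-g_1\le(1-\rho)\|f\|_2^2$ by (11). Hence $g_0/g_1\le1+c(\rho^{-1}-1)\le\rho^{-c}$. The sequence $g_l$ is log-convex, so $g_l\ge g_1(g_1/g_0)^{l-1}\ge\rho^{cl}\|f\|_2^2/c$. $\blacksquare$

### 5.3 A Smoothing Estimate

For $x\in\mathcal X$ put
$$\Xi_x(s)=\log\det(I+2s\Sigma)+S_s(x)+\sum_jS_s(a_j).$$
This function is increasing and concave in $s$, and vanishes at zero. By dominated convergence it is $o(s)$ as $s\to\infty$.

**Lemma 9.** *Let $t\ge0$, and let $\nu$ be the restriction to a Borel set of the law of $Z_t$ given $Z_0=x$. For all $m\ge1$,*
$$\iint p_m\,d\nu\,d\nu\le C\,\nu(\mathcal X)^{1/2}e^{C\,\Xi_x(\beta/m)}.$$
*In particular, $p_m(x,x)\le Ce^{C\,\Xi_x(\beta/m)}$.*

*Proof.* Let $V_{i,l}(z)=p_l^i(z,z)^{1/2}$ and $s=\beta/l$. We first show that
$$\mathbb E_x\big[V_{i,l}(Z_u)^{4/3}\big]\le e^{C\,\Xi_x(s)}\qquad\text{for all }u\ge0.\tag{14}$$
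Bernoulli's inequality gives $\theta_k^l\le2s\lambda_k/(1+2s\lambda_k)$. Therefore
$$(1-\theta_k^{2l})^{-1}\le1+2s\lambda_k,\qquad\theta_k^l\le\log(1+2s\lambda_k),\qquad\frac{\theta_k^l}{\lambda_k^*}\le\frac{8s}{1+4s\lambda_k}.$$
By (6),
$$(Z_{u,k}-a_{i,k})^2\le\tfrac54G_{u,k}^2+5\big(|x_k|+2\max_j|a_{j,k}|\big)^2 .$$
Insert this in (9). The deterministic factors contribute at most $e^{C\Xi_x(s)}$. In $\log V_{i,l}^{4/3}$, the coefficient of $G_{u,k}^2/\lambda_k^*$ is $\frac56\theta_k^l/(1+\theta_k^l)\le\frac5{12}<\frac12$. So the $k$-th Gaussian factor has expectation at most $e^{C\theta_k^l}$. These factors are independent, and (14) follows.

Assume $\nu\neq0$ and let $y_n=\iint p_n\,d\nu\,d\nu$, which is nonincreasing by (3). For suitable constants, put $B=C\nu(\mathcal X)^{1/2}$ and $\chi_l=C\,\Xi_x(\beta/l)$. Since $p_1(z,z)\le V_{1,1}(z)^2/w_{11}$, Hölder's inequality and (14) give $y_1\le Be^{\chi_1}$.

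The function $f=\int p_n(z,\cdot)\,d\nu(z)$ has $\|f\|_2^2=y_{2n}$ and $\langle f,\mathbf Mf\rangle_{\mathrm Q}=y_{2n+1}$. The measure $f\mathrm Q$ has mass $\nu(\mathcal X)$ and is dominated by the law of the chain at time $t+n$. Hence, by (11), (14) and Hölder's inequality,
$$\langle f_i,\mathbf M_i^lf_i\rangle_{\mathrm Q_i}\le\Big(\int f_iV_{i,l}\,d\mathrm Q_i\Big)^2\le Be^{\chi_l}/c .$$
Set $\psi_n=\log(y_{2n}/B)$. Then (13) and $y_{2n+2}\le y_{2n+1}$ yield, for all $n,l\ge1$,
$$\psi_{n+1}-\chi_l\le\Big(1-\frac1{cl}\Big)(\psi_n-\chi_l).$$
By concavity, $\chi_l\le2\chi_{2l}$. So $\psi_n\le4\chi_l$ implies $\psi_{n+2cl}\le2\chi_l\le4\chi_{2l}$. Starting from $\psi_1\le\chi_1$, we get $\psi_{2cl}\le4\chi_l$ for every power of two $l$.

If $m\ge4c$, take the largest such $l$ with $4cl\le m$ and use $\chi_l\le8c\chi_m$. If $m<4c$, use $y_m\le y_1$ and $\chi_1\le4c\chi_m$. $\blacksquare$

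### 5.4 Paths Between Two Classes

The next lemma gives the sharp constant. We move from $a_i$ towards the midpoint of the two means, one frequency scale after another, then change label and continue to $a_j$.

**Lemma 10.** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all $\beta\ge1$ and $f\in L^2_{\mathrm Q}$,*
$$(\bar f_i-\bar f_j)^2\le R_{ij}\,\mathcal E(f),\qquad R_{ij}=C_\varepsilon\,\beta\max_{1\le s\le\beta}s^{\varepsilon-1}e^{(1+\varepsilon)S_{ij}(s)}.$$

*Proof.* For a Cameron–Martin vector $\mathbf g$ of $\boldsymbol\zeta=(\zeta,\zeta')$, let $W(\mathbf g)$ be the associated centered Gaussian variable, of variance $\|\mathbf g\|_{\rm CM}^2$. The Cameron–Martin formula [4] states that
$$\mathbb E\big[F(\boldsymbol\zeta+\mathbf g)^2e^{-W(\mathbf g)-\|\mathbf g\|_{\rm CM}^2/2}\big]=\mathbb E\,F(\boldsymbol\zeta)^2 .$$
By Cauchy–Schwarz, for $F\ge0$ and any other Cameron–Martin vector $\mathbf h$,
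$$\mathbb E\big[F(\boldsymbol\zeta+\mathbf g)e^{-W(\mathbf h)/2}\big]\le\big(\mathbb E\,F(\boldsymbol\zeta)^2\big)^{1/2}\exp\Big(\frac{\|\mathbf g\|_{\rm CM}^2+\|\mathbf g-\mathbf h\|_{\rm CM}^2}4\Big).\tag{15}$$

*One segment.* Let $|h|,|h'|<\infty$, and let $N$ be the least positive even integer with $N\ge\sqrt\beta\|h'-h\|$. Put $g_n=h+\frac nN(h'-h)$ for $0\le n\le N$. Consider the path whose $n$-th point is $a_i+g_n+\zeta$ for even $n$ and $a_i+g_n+\zeta'$ for odd $n$.

Apply (15) to each step, with $F(z,z')=|f_i(a_i+z)-f_i(a_i+z')|$, with $\mathbf h=(h,h)$, and with $\mathbf g=(g_n,g_{n+1})$ or its reverse. Since $\mathbb EF(\boldsymbol\zeta)^2=2\mathcal E_i(f_i)\le C\mathcal E(f)$, summing over the steps gives
$$\mathbb E\big[e^{-W(h,h)/2}\,|f_i(a_i+h'+\zeta)-f_i(a_i+h+\zeta)|\big]\le CN\sqrt{\mathcal E(f)}\;e^{[(|h|+|h'-h|)^2+|h'-h|^2]/2}.\tag{16}$$

*All scales.* Write $S=S_{ij}$ and $h_s=h_s^{ij}$, and fix $\delta\in(0,1)$. For $s\le s'\le(1+\delta)s$, the $k$-th coordinate of $h_{s'}-h_s$ is at most $\delta/(1+4s\lambda_k)$ times that of $h_s$ in absolute value. From this and (8),
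$$|h_s|^2\le S(s),\qquad|h_{s'}-h_s|^2\le\delta^2S(s),\qquad\|h_{s'}-h_s\|^2\le S(s)/s .$$
Let $s_r=\min\{(1+\delta)^r,\beta\}$ and $W_r=W(h_{s_r},h_{s_r})$, which has variance at most $2S(s_r)$. For $b>0$,
$$\mathbb P\big(|W_r|>\delta S(s_r)+b\big)\le2e^{-\delta b}.$$
So there is $A=A(\delta)$ such that the event
$$\Omega=\big\{|W_r|\le\delta S(s_r)+\delta\log s_r+A\ \text{ whenever } s_r<\beta\big\}$$
has probability at least $1/2$.

For the segment from $h_{s_r}$ to $h_{s_{r+1}}$ we have $N\le C_\delta\sqrt{\beta/s_r}\,e^{\delta S(s_r)/2}$. So (16) gives
$$\mathbb E\big[\mathbb 1_\Omega|f_i(a_i+h_{s_{r+1}}+\zeta)-f_i(a_i+h_{s_r}+\zeta)|\big]\le C_\delta\sqrt{\beta\mathcal E(f)}\;s_r^{(\delta-1)/2}e^{(1+6\delta)S(s_r)/2}.$$
Take $6\delta\le\varepsilon$ and sum over $r$, using that the numbers $(1+\delta)^{-r\delta/2}$ are summable. The segment from $0$ to $h_1$ contributes at most $C\sqrt{\beta\mathcal E(f)}$, by (16). So does $\mathbb E|f_i(a_i+\zeta)-\bar f_i|$, by the spectral gap of $\mathbf M_i$. With $C_\varepsilon$ large enough, we obtain
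$$\mathbb E\big[\mathbb 1_\Omega|f_i(a_i+h_\beta+\zeta)-\bar f_i|\big]\le\tfrac16\sqrt{R_{ij}\mathcal E(f)} .$$
Replacing $h_s$ by $-h_s$ and exchanging $\zeta$ and $\zeta'$ gives the same bound for $f_j(a_j-h_\beta+\zeta')-\bar f_j$.

*The change of label.* By (7) and (8),
$$\mathbb E|f_i(a_i+h_\beta+\zeta)-f_j(a_j-h_\beta+\zeta')|^2\le2\mathcal E(f)/w_{ij}\le R_{ij}\mathcal E(f)/36 .$$
Add the three estimates and divide by $\mathbb P(\Omega)$. $\blacksquare$

### 5.5 The First Iterations

Put $L=\log\beta$ and $m_0=\lceil\beta\rceil$.

**Lemma 11.** *Let $J$ be the component of $i$ in the graph $\{\kappa_{jj'}\le1\}$. If $Z_0\sim\mathrm P_i$ and $\sigma_0=i$, then $\tau=\inf\{t:\sigma_t\notin J\}$ satisfies $\mathbb P(\tau\le m_0)\to0$.*

*Proof.* Translate so that $a_i=0$. Since $\sqrt{S_\beta}$ is a norm, $S_{ij}(\beta)=O(L)$ for $j\in J$.

*Step 1: comparison with equilibrium.* We have $\Sigma=\Sigma_*+\Sigma_*\Theta$ and $\sum\theta_k^2<\infty$. At a total variation cost $o(1)$, we may therefore start from $Z_0=\zeta+\eta$, where $\zeta\sim\mathrm Q_i$ and $\eta$ is independent of $\zeta$. The coordinates of $\eta$ are independent $\mathcal N(0,\lambda_k^*\theta_k)$ variables up to a large index depending on $\beta$, and zero afterwards. Define
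$$[z]_t=\sum_k\frac{\theta_k^t\eta_kz_k}{\lambda_k^*},\qquad\Delta_t(j)=[a_j]_t-[a_j]_{t+1},\qquad A_t=\sum_{u<t}\Delta_u(\sigma_u).$$
Let $\Phi_t(z)=\exp([z]_t-\frac12[\Theta^t\eta]_t)$, the density of $\mathcal N(\Theta^t\eta,\Sigma_*)$ with respect to $\mathrm Q_i$. Integrating over the noise in (5) gives
$$\mathbb E_\xi\,\Phi_t\big(\Theta z+(I-\Theta)a_j+\xi\big)=e^{\Delta_t(j)}\Phi_{t+1}(z).$$
Fix $\eta$ and apply this to the stationary chain run backwards, which has the same transitions. It shows that the conditional expectation of $\Phi_0(Z_0)e^{-A_t}$, given the chain from time $t$ on, is $\Phi_t(Z_t)$.

Given $\eta$, our initial law is at most $\Phi_0\mathrm Q/w_{ii}$, by (11). Put $b_{jj'}=a_j+h_\beta^{jj'}$. By (8), for every Borel set $E$,
$$\mathbb E\big[e^{-A_t};\ \sigma_t=j,\ \sigma_{t+1}=j',\ Z_t\in E\ \big|\ \eta\big]\le\frac{w_{jj'}}{w_{ii}}\,e^{[b_{jj'}]_t}\,\mathbb P\big(b_{jj'}+\Theta^t\eta+\zeta\in E\ \big|\ \eta\big).\tag{17}$$

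Since $\theta_k^t$ is nonincreasing in $k$, Abel summation bounds $\sup_t|[z]_t|$ by the largest absolute partial sum of $[z]_0$. The variance of $[z]_0$ is at most $8S_\beta(z)$, and $S_\beta(b_{jj'})\le2S_{ij}(\beta)+S_{jj'}(\beta)$. Also
$$\mathbb E\sum_{u\ge0}(u+1)\Delta_u(j)^2\le\sum_k\frac{\theta_ka_{j,k}^2}{(1+\theta_k)^2\lambda_k^*}=2S_{ij}(\beta).$$
Fix a large constant $\omega$. By the inequalities of Kolmogorov and Markov, there is an $\eta$-measurable event $\Omega$, of probability at least $1-C/\omega$, on which
$$\sup_t\,[b_{jj'}]_t^2\le\omega\big(L+S_{jj'}(\beta)\big),\qquad\sum_u(u+1)\Delta_u(j)^2\le\omega S_{ij}(\beta)$$
for all $j\in J$ and all $j'$.

Write $\kappa'_{jj'}=\min(\kappa_{jj'},2)$. From (7) and (17), for $j\in J$ and $\varepsilon>0$, uniformly in $t$ and $E$,
$$\mathbb P\big(\Omega,\ A_t\le\varepsilon L,\ \sigma_t=j,\ \sigma_{t+1}=j',\ Z_t\in E\big)\le\beta^{\varepsilon-\kappa'_{jj'}+o(1)}\,\mathbb P\big(b_{jj'}+\Theta^t\eta+\zeta\in E\big).\tag{18}$$
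On $\Omega$, for $t\le\tau$, Cauchy–Schwarz gives
$$|A_t|\le\bar A_t:=\sum_{j\in J}\sqrt{\omega S_{ij}(\beta)\,\ell_t(j)},\qquad\ell_t(j)=\sum_{u<t}\frac{\mathbb 1(\sigma_u=j)}{u+1}.$$

*Step 2: for $\delta\in(0,1)$ and $t_1=\lfloor\beta^{1-\delta}\rfloor$, we have $\mathbb 1_\Omega\bar A_{\tau\wedge t_1}=o_{\mathbb P}(L)$.* Labels with $\kappa_{ij}=0$ contribute $o(L)$ to $\bar A_{t_1}$, because $\ell_{t_1}(j)\le L+1$. Fix a small $\varepsilon'>0$ and let
$$\tau'=\tau\wedge t_1\wedge\inf\{t:\bar A_t>\varepsilon'L\}.$$
Consider $j\in J$ with $\kappa_{ij}>0$. Put $s=\beta^{\delta/2}$ and
$$\Lambda(z)=s\langle a_j,(I+4s\Sigma)^{-1}z\rangle,\qquad V=\Lambda(a_j)=S_{ij}(s)\sim\delta\kappa_{ij}L/2 .$$
Under a Gaussian law with covariance at most $\Sigma$, the variance of $\Lambda$ is at most $V/4$. This applies to the centered vectors $\Theta^tZ_0+G_t$ and $\Theta^t\eta+\zeta$.

For $t\le t_1$ we have $1-\theta_k^t\le\min\{1,(2s^2\lambda_k)^{-1}\}\le3/(1+4s^2\lambda_k)$. So (6) gives, for $t<\tau'$,
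$$|\Lambda(D_t)|\le\frac3s\sum_{j'\in J}S_{ij'}(s^2)=o(1).$$
Consequently $\mathbb P(t<\tau',\ \Lambda(Z_t)>V/2)\to0$ uniformly in $t$.

Now use (18) with $\varepsilon'$ and $E=\{\Lambda\le V/2\}$.

- If $\kappa_{jj'}>0$, the right side tends to zero as soon as $\varepsilon'<\kappa'_{jj'}$.
- If $\kappa_{jj'}=0$, then $|\Lambda(h_\beta^{jj'})|\le\sqrt{VS_{jj'}(s)}=o(L)$, so $\Lambda(b_{jj'})=V+o(L)$. The probability on the right is at most $e^{-V/2+o(L)}$, which suffices if $\varepsilon'<\delta\kappa_{ij}/4$.

Thus, for small $\varepsilon'$, $\mathbb P(\Omega,\ t<\tau',\ \sigma_t=j)\to0$ uniformly in $t$. It follows that $\mathbb E[\mathbb 1_\Omega\ell_{\tau'}(j)]=o(L)$, and hence $\mathbb 1_\Omega\bar A_{\tau'}=o_{\mathbb P}(L)$. In particular, $\mathbb P(\Omega,\ \tau'\ne\tau\wedge t_1)\to0$, which proves Step 2.

*Step 3: conclusion.* Between times $t_1$ and $m_0$, each $\ell_t(j)$ grows by at most $\delta L+O(1)$. So on $\Omega$,
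$$\bar A_{\tau\wedge m_0}\le\big(C\sqrt{\omega\delta}+o_{\mathbb P}(1)\big)L .$$
Choose $\varepsilon>0$ with $1+\varepsilon<\kappa'_{jj'}$ for all $j\in J$, $j'\notin J$. Then choose $\delta$ with $C\sqrt{\omega\delta}<\varepsilon$. Summing (18) with $E=\mathcal X$ over these pairs and over $t<m_0$ gives $\mathbb P(\Omega,\ \tau\le m_0)\to0$. Finally let $\omega\to\infty$. $\blacksquare$

### 5.6 Proof of Theorem 3

(i) Let $u_t=p_t(X,\cdot)$, and let $I\in\mathcal C$ contain $i$. We identify a set of labels with the set of states carrying them. It is enough to show that
$$\|u_m-\mathbb 1_I/\mathrm Q(I)\|_2\to0\quad\text{in probability}.\tag{19}$$
Lemma 9 gives $\|u_{m_0}\|_2=O_{\mathbb P}(1)$, so $\mathcal E(u_m)=O_{\mathbb P}(1/m)$ by (4). Let $w$ be the sum of the $w_{jj'}$ over pairs lying in different members of $\mathcal C$. By (7), $mw\to0$.

If $r_{jj'}<1$, then $R_{jj'}=o(m)$ for small $\varepsilon$ in Lemma 10. Indeed:

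- If $\kappa_{jj'}<1$, then $R_{jj'}=O(\beta)$.
- If $1\le\kappa_{jj'}<\infty$, the bound $S_{jj'}(s)\le(\kappa_{jj'}+\varepsilon)\log s+C_\varepsilon$ gives $\log R_{jj'}\le(1+O(\varepsilon))S_{jj'}(\beta)$ for large $\beta$.
- If $\kappa_{jj'}=\infty$, the same conclusion follows from the monotonicity of $S_{jj'}$.

So the averages $\int u_m\,d\mathrm Q_j$ differ by $o_{\mathbb P}(1)$ within each member of $\mathcal C$. They are bounded, by (11). Let $\tilde u$ be constant on each member of $\mathcal C$, equal to one of its averages. Then $\mathcal E(\tilde u)\le Cw$. Since $\beta/m\to0$, applying (12) to $u_m-\tilde u$ gives $\|u_m-\tilde u\|_2=o_{\mathbb P}(1)$.

It remains to locate the mass. Since $r_{jj'}>1$ implies $\kappa_{jj'}>1$, the set $J$ of Lemma 11 is contained in $I$. By that lemma, Cauchy–Schwarz, and a union bound for the stationary chain,
$$\mathbb P_X(\sigma_m\notin I)\le\mathbb P_X(\sigma_{m_0}\notin I)+\|u_{m_0}\|_2\sqrt{mw}=o_{\mathbb P}(1).$$
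Each member of $\mathcal C$ has $\mathrm Q$-mass at least $\min_j\pi_j^2$, so (19) follows.

(ii) Suppose first that $m/\beta\to0$. Choose a coordinate with $|x_k-y_k|=2\delta>0$. Let $\nu_x$ be the law of $Z_m$ started at $x$, restricted to $\{|z_k-x_k|\ge\delta\}$, and define $\nu_y$ likewise. By (6), $Z_{m,k}-x_k$ is $O(m/\beta)$ plus a centered Gaussian variable of variance at most $m/(2\beta)$. So both measures eventually have mass at most $2e^{-\delta^2\beta/(4m)}$.

The two restricting sets cover $\mathcal X$, and therefore
$$K_m(x,y)\le p_{2m}(x,y)\le\int p_m(z,y)\,d\nu_x(z)+\int p_m(z,x)\,d\nu_y(z).$$
By positive semi-definiteness, the first integral is at most $(p_m(y,y)\iint p_m\,d\nu_x\,d\nu_x)^{1/2}$. By Lemma 9 this is at most $\exp(-\delta^2\beta/(16m)+o(\beta/m))$, which tends to zero. The second integral is treated in the same way.

Passing to a subsequence, it remains to treat $m/\beta\to t\in(0,\infty)$. Then $\theta_1^m\to e^{-t/(2\lambda_1)}>0$. By (6) there is $R$ such that $x_1>R$ and $y_1<-R$ imply, for large $\beta$,
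$$\mathbb P_x(Z_{m,1}>0)\ge\tfrac34,\qquad\mathbb P_y(Z_{m,1}>0)\le\tfrac14 .$$
For such points let $u=p_m(x,\cdot)$, $u'=p_m(y,\cdot)$ and $q=\|u\|_2/\|u'\|_2$. Both functions are densities, so $|1-q|\le\|u-qu'\|_{L^1_{\mathrm Q}}$. Hence
$$1\le\|u-u'\|_{L^1_{\mathrm Q}}\le2\|u-qu'\|_2=2\|u\|_2\sqrt{2(1-K_m(x,y))}.$$
By Lemma 9, $\|u\|_2$ is bounded for $x$ in bounded sets. So $K_m(X,Y)$ stays away from one on a fixed event of positive probability. $\blacksquare$

### 5.7 Proof of Theorem 4

By (10), $\mathbf M$ is compact. The min-max principle and (12) give $\gamma_{c+1}\ge1/(C\beta)$.

Conversely, test with the affine functions of the first $c$ coordinates. For $k\le c$, at equilibrium and given the labels, $Z_{1,k}-Z_{0,k}$ has variance at most $1/(2\beta)$ and mean $O(1/\beta)$. By (11), the $L^2_{\mathrm Q}$ norm of such a function is at least a constant times the norm of its coefficients. Hence $\gamma_{c+1}\le C/\beta$.

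(i) For $m=\lceil\beta\log\beta\rceil$ we have $r_{ij}=\kappa_{ij}$, so Theorem 3(i) applies with $\mathcal C$ made of singletons. Testing with functions of the label gives $\gamma_c\le C\max_{i\ne j}w_{ij}=o(1/\beta)$.

(ii) Let $\kappa_{ij}<1$ with $i\ne j$, so that Lemma 10 holds with $R_{ij}=O(\beta)$. Suppose that $f$ satisfies the $c-1$ linear conditions $\bar f_{j'}=0$ for $j'\ne j$. Then Lemma 10 and (12) give $\|f\|_2^2\le C\beta\mathcal E(f)$. Hence $\gamma_c\ge1/(C\beta)$, and $\gamma_{c+1}/\gamma_c$ is bounded.

Suppose that some sequence clusters perfectly. Theorem 3(ii) forces $m/\beta\to\infty$. Draw $Y_1,\dots,Y_c$ independently from $\mathrm P_1,\dots,\mathrm P_c$. Each $p_m(Y_l,\cdot)$ has norm at least one. By Lemma 9, its distance to the span of the first $c-1$ eigenfunctions is at most
$$(1-\gamma_c)^{m-m_0}\|p_{m_0}(Y_l,\cdot)\|_2=o_{\mathbb P}(1).$$
So the smallest eigenvalue of the $c\times c$ matrix $(K_m(Y_l,Y_{l'}))$ tends to zero in probability. This contradicts its convergence to the identity. $\blacksquare$

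### 5.8 Proof of Theorem 6

Let $\widehat\mu$ and $\widehat{\mathcal G}$ be built from $\mathrm P_n$. By (3), $K_m$ is the normalization of $\langle\phi(x),\mathcal G^{2m-1}\phi(y)\rangle_{\mathcal H}$, and $H_m$ is obtained in the same way from $\widehat{\mathcal G}$.

Fix $R$, and let constants depend on it. For $\|x\|\le R$, Jensen's inequality gives
$$\langle\phi(x),\mathcal G^{2m-1}\phi(x)\rangle_{\mathcal H}\ge\mu(x)^2\ge e^{-C\beta}.$$
Since $\widehat{\mathcal G}$ is a contraction,
$$\|(\widehat{\mathcal G}^{2m-1}-\mathcal G^{2m-1})\phi(x)\|_{\mathcal H}\le\sum_{t<2m}\|(\widehat{\mathcal G}-\mathcal G)\mathcal G^t\phi(x)\|_{\mathcal H}.$$
As $me^{C\beta^2}=n^{o(1)}$ and $R$ is arbitrary, it suffices to prove that, uniformly in $t$,
$$\mathbb E\big[\|(\widehat{\mathcal G}-\mathcal G)\mathcal G^t\phi(X_1)\|_{\mathcal H};\ \|X_1\|\le R\big]\le e^{C\beta^2}/\sqrt n .\tag{20}$$

Let $x=X_1$ and $\psi_t(z)=\langle\mathcal G^t\phi(x),\phi(z)\rangle_{\mathcal H}/\mu(z)$. The norm in (20) is at most
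$$\Big(\int\psi_t^2\,d\mathrm P_n\Big)^{1/2}\Big(\int(\mu/\widehat\mu-1)^2\,d\mathrm P_n\Big)^{1/2}+\Big\|\int\psi_t\phi\,d(\mathrm P_n-\mathrm P)\Big\|_{\mathcal H}.\tag{21}$$
We have $\psi_t=\mathbf M^t\psi_0$. With $\bar a=\sum\pi_ia_i$, Jensen's inequality gives
$$\psi_0(z)=K(x,z)/\mu(z)\le\exp\big(C\beta+2\beta\langle z,x-\bar a\rangle\big).$$
If $Z_0\sim\mathrm P$, then by (6) $Z_t$ is a uniformly bounded vector plus a centered Gaussian vector with covariance at most $\Sigma$. Hence $\int\psi_t^2\,d\mathrm P\le\mathbb E\,\psi_0(Z_t)^2\le e^{C\beta^2}$. Also $\psi_t(x)\le1/\mu(x)\le e^{C\beta}$. Given $X_1$, the first factor in (21) therefore has second moment at most $e^{C\beta^2}$, and the last term has second moment at most $e^{C\beta^2}/n$.

For the remaining factor, condition on a sample point $X_l$, and put $q=n\mu(X_l)$ and $U=n\widehat\mu(X_l)$. Then $U-1$ is a sum of $n-1$ independent $[0,1]$-valued variables of mean $q/n$. If $q\le8$, then $|q/U-1|\le8$. Otherwise, the variance bound on $\{U\ge q/2\}$ and Chernoff's inequality on the complement give
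$$\mathbb E(q/U-1)^2\le4(1+q)/q^2+q^2e^{-(q-1)/8}.$$
In both cases the expectation is at most $C/q$. By (10),
$$\mathbb E\int(\mu/\widehat\mu-1)^2\,d\mathrm P_n\le e^{C\beta}/n,$$
and (20) follows by Cauchy–Schwarz.

Under the assumptions of Theorem 3(i), exchangeability now shows that thresholding $H_m$ misjudges $o_{\mathbb P}(n^2)$ pairs. So for some $\varepsilon_n\to0$, all but $o_{\mathbb P}(n)$ points belong to at most $\varepsilon_nn$ misjudged pairs. As long as some class has not been extracted, a positive proportion of the points remains. With probability tending to one, the next pivot is then such a point and lies in a new class, which it removes up to $o(n)$ errors. Repeating this $|\mathcal C|$ times completes the proof. $\blacksquare$
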